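\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\calE}{{\cal E}}
\newcommand{\calO}{{\cal O}}
\newcommand{\calQ}{{\cal Q}}
\newcommand{\calR}{{\cal R}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rb}{\bar{\rho}}

\begin{document}
\title{Exact Reliability of Positive Asymmetric Broadcast Channels,\\ Degraded or Not, Near Regular Boundary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averbuch and Merhav found the exact error exponents of the hierarchical random code for the two users of the asymmetric broadcast channel. We prove a matching converse, over all codes, when both exponents are small. The channel has finite alphabets and positive transition probabilities, and is otherwise arbitrary: no degradedness or other ordering of the receivers is assumed. The two rates must be bounded away from zero, and their sum must stay below an explicit threshold, which is at least the capacity of the strong user. Under these conditions, a pair of sufficiently small positive exponents is achievable if and only if the hierarchical random code achieves it, and an auxiliary alphabet of bounded size suffices. This determines all achievable pairs of positive exponents near the regular points of the capacity boundary. These points include every Pareto--optimal pair of positive rates whose sum is less than the capacity of the strong user.
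\end{abstract}

\section{Introduction}

In the broadcast channel of Cover \cite{Cover}, one transmitter serves several receivers. The asymmetric broadcast channel (ABC), or broadcast channel with degraded message sets, has two of them. The {\it weak user} decodes a common message, and the {\it strong user} decodes this message together with a private one. The names describe the decoding tasks, and the two channels need not be comparable. Bergmans \cite{Bergmans} and Gallager \cite{Gallager} treated degraded channels, and K\"orner and Marton \cite{KM} showed that hierarchical (superposition) codes attain the capacity region of every ABC.

Most of what is known about the error exponents of the ABC concerns achievability. Lower bounds were given in \cite{Gallager}, by K\"orner and Sgarro \cite{KS}, and by Kaspi and Merhav \cite{Kaspi}. Averbuch and Merhav \cite[Theorem 1]{AM} determined the exact exponents of the fixed composition hierarchical ensemble under optimal decoding. Later, Averbuch, Weinberger and Merhav \cite{AWM} improved these exponents at low rates by expurgation, and Cao and Tan \cite{CT} analyzed the ensemble with an erasure option. In these works, exactness refers to the ensemble, and it is left open whether other codes do better at high rates.

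On the converse side, the single--user sphere--packing bound \cite{Har,CK} can be applied to each receiver, but it ignores the competition between them. Inner and outer bounds on the exponents of the Gaussian broadcast channel appear in \cite{WPA}, and Oohama \cite{Oohama} bounded the probability of correct decoding outside the capacity region of a degraded channel. Recently, Tan \cite{Tan} determined the second--order region of the scalar Gaussian broadcast channel at a fixed error probability. We know of no published converse that matches the trade--off between the two exponents of \cite{AM} for a general ABC.

Here we prove such a converse for finite--alphabet channels with positive transition probabilities. It applies when both rates are bounded away from zero, their sum stays below a threshold $\bar R$, and both exponents are positive and small. In this range, the formulas of \cite{AM}, with the code distribution left free, give the best pairs of exponents among {\it all} codes. Near the boundary points that we call regular, the exponents are automatically small, so the whole trade--off is determined there. We also bound the size of the auxiliary alphabet in this range, a question raised in \cite{AM}.

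The converse is a change of measure in the manner of Haroutunian \cite{Har}, and it has to overcome two difficulties. First, for a non--degraded channel, the auxiliary variable $U$ contains past outputs of the strong user and future outputs of the weak user. The worst test channel of each user depends on $U$, so its natural definition is circular. We let each test channel depend on its own outputs only, and run the two in opposite directions of time. The resulting loss is a small fraction of the quantity that the Csisz\'ar sum identity moves from one rate to the other, and time sharing recovers it completely. Second, the parameters of the test channels must be tuned to the statistics of $U$, which in turn depend on the test channels. We tune them by a fixed point argument, and show that the divergence of the tuned channel concentrates.

Several tools are borrowed. The tilted channel of the strong user and its output distribution come from Augustin's theory \cite{Nak1}, and test channels that depend on past outputs are used in converses with feedback \cite{Nak2}. The concentration argument combines Marton's coupling \cite{Marton} with the pinning method of Montanari \cite{Mon} and of Raghavendra and Tan \cite{RT}.

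Section 2 fixes the notation and the model, and Section 3 states the results. Section 4 contains the single--letter inequalities, and Section 5 constructs the test channels. Section 6 derives a sphere--packing bound from them, and Section 7 shows that it is tight.

\section{Notation Conventions and Problem Formulation}

\subsection{Notation Conventions}

Alphabets are finite, logarithms are natural, and $n$--vectors are written in bold face. We write $[a]_+=\max\{a,0\}$, and $\|\cdot\|$ is the $\ell_1$ norm. For random variables $A$ and $A'$, the symbol $P_{A|A'}$ stands for the conditional distribution of $A$, viewed as a random vector that is a function of $A'$. The row $W(\cdot|x)$ of a channel is abbreviated $W_x$, and
\[
D(Q_{Y|UX}\|W|P)=\sum_{u,x}P(u,x)D\big(Q_{Y|UX}(\cdot|u,x)\|W_x\big).
\]
Information measures with a subscript $Q$ are induced by $P=P_{UX}$ and the auxiliary channel $Q$. Those without a subscript are induced by the true channels, except in Sections 5 and 6, where they refer to the test channels constructed there.

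\subsection{Problem Formulation}

The strong user and the weak user observe the outputs of memoryless channels $W_1:\calX\to\calY$ and $W_2:\calX\to\calZ$, respectively. Throughout, the ABC is assumed to be {\it positive}:
\begin{equation}\label{pos}
w=\min_{x,y,z}\min\{W_1(y|x),W_2(z|x)\}>0 .
\end{equation}
A code has $M_z=\lceil e^{nR_z}\rceil$ common messages and $M_y=\lceil e^{nR_y}\rceil$ private messages. It consists of an arbitrary codeword in $\calX^n$ for each pair of messages, and two arbitrary decoders. Let $P_{\rm e,s}$ be the average probability that the strong user errs on the pair, and let $P_{\rm e,w}$ be the average probability that the weak user errs on the common message. The {\it reliability region} $\calE(R_y,R_z)$ is the set of pairs of positive numbers $(E_1,E_2)$ for which some sequence of codes has
\[
P_{\rm e,s}\le e^{-nE_1+o(n)},\qquad P_{\rm e,w}\le e^{-nE_2+o(n)} .
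\]
The capacity region $\calR$ is the closure of the set of nonnegative rate pairs that satisfy
\[
R_y\le I(X;Y|U),\qquad R_z\le I(U;Z),\qquad R_y+R_z\le I(X;Y)
\]
for some $P_{UX}$, and it is convex \cite{KM}. The capacity of $W_1$ is denoted by $C_y$.

In the hierarchical ensemble with distribution $P=P_{UX}$, each common message is given a cloud center, drawn uniformly from the type class of $P_U$. The codewords of that message are then drawn uniformly from the conditional type class of $P_{X|U}$. By \cite[Theorem 1]{AM}, the ensemble averages of $P_{\rm e,s}$ and $P_{\rm e,w}$ have the exponents
\begin{align}
E_{\rm s}(R_y,R_z,P)&=\min_{Q_{Y|UX}}\Big\{D(Q_{Y|UX}\|W_1|P)+\min\Big\{[I_Q(X;Y|U)-R_y]_+,\nonumber\\
&\qquad\qquad\big[I_Q(U;Y)+[I_Q(X;Y|U)-R_y]_+-R_z\big]_+\Big\}\Big\},\label{Es}\\
E_{\rm w}(R_y,R_z,P)&=\min_{Q_{Z|UX}}\Big\{D(Q_{Z|UX}\|W_2|P)\nonumber\\
&\qquad\qquad+\big[I_Q(U;Z)+[I_Q(X;Z|U)-R_y]_+-R_z\big]_+\Big\}.\label{Ew}
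\end{align}
Let $\calE_{\rm r}(R_y,R_z)$ be the set of positive pairs with $E_1\le E_{\rm s}(R_y,R_z,P)$ and $E_2\le E_{\rm w}(R_y,R_z,P)$ for some $P$, on any finite alphabet $\calU$. By Markov's inequality, some code has both error probabilities at most three times their ensemble averages. Hence $\calE_{\rm r}(R_y,R_z)\subseteq\calE(R_y,R_z)$, and our subject is the reverse inclusion.

\section{Main Results}

\subsection{The Exact Reliability Region}

For $\rho\in[0,1]$, define
\begin{align*}
F_1(\rho,P)&=\min_{Q_{Y|UX}}\{D(Q_{Y|UX}\|W_1|P)+\rho I_Q(X;Y|U)\},\\
F_2(\rho,P)&=\min_{Q_{Z|UX}}\{D(Q_{Z|UX}\|W_2|P)+\rho I_Q(U;Z)\},\\
F_3(\rho,P)&=\min_{Q_{Y|X}}\{D(Q_{Y|X}\|W_1|P_X)+\rho I_Q(X;Y)\}.
\end{align*}
Thus $F_3$ is $F_1$ with a constant $U$. The threshold on the sum rate is
\begin{equation}\label{Rbar}
\bar R=\min_{P_X:\ I(X;Y)=C_y}\varphi(P_X),\qquad
\varphi(P_X)=\sup_{P_{U|X}}\{I(X;Y|U)+I(U;Z)\}.
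\end{equation}
As a supremum of continuous functions, $\varphi$ is lower semicontinuous, so the minimum exists. A constant $U$ shows that $\bar R\ge C_y$.

\medskip\noindent
\textbf{Theorem 1.} For every positive ABC and every $r>0$, there exists $\kappa>0$ with the following property. If
\begin{equation}\label{range}
R_y\ge r,\qquad R_z\ge r,\qquad R_y+R_z\le\bar R-r,
\end{equation}
and $0<E_1,E_2\le\kappa$, then the following statements are equivalent.
\begin{enumerate}
\item[(a)] $(E_1,E_2)\in\calE(R_y,R_z)$.
\item[(b)] $(E_1,E_2)\in\calE_{\rm r}(R_y,R_z)$.
\item[(c)] There are $P=P_{UX}$ with $|\calU|\le|\calX|+|\calZ|+1$ and $\rho_1,\rho_2,\rho_3\in(0,1]$ such that
\begin{align*}
E_1&\le F_1(\rho_1,P)-\rho_1R_y,\\
E_2&\le F_2(\rho_2,P)-\rho_2R_z,\\
E_1&\le F_3(\rho_3,P)-\rho_3(R_y+R_z).
\end{align*}
\end{enumerate}

Call a point $(R_y^0,R_z^0)\in\calR$ {\it regular} if its coordinates are positive, $R_y^0+R_z^0<\bar R$, and
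\begin{equation}\label{regular}
(R_y^0+\epsilon,R_z^0)\notin\calR\quad\mbox{and}\quad(R_y^0-\epsilon,R_z^0+\epsilon)\notin\calR\qquad\mbox{for all }\epsilon>0 .
\end{equation}
Near such a point, no upper bound on the exponents has to be assumed.

\medskip\noindent
\textbf{Theorem 2.} For a positive ABC, every regular point has a neighborhood in which
\[
\calE(R_y,R_z)=\calE_{\rm r}(R_y,R_z).
\]
In this neighborhood, both sets consist of the positive pairs that satisfy (c).

\medskip
Both theorems are proved in Section 7. We comment on their scope first.

\noindent$\bullet$ Condition (\ref{regular}) holds at every maximizer of $\lambda R_y+R_z$ over $\calR$ with $0<\lambda<1$. If $R_y^0+R_z^0<C_y$, its second half follows from its first half by time sharing with $(C_y,0)$. Thus every Pareto--optimal point with positive coordinates and sum below $C_y$ is regular. For the binary symmetric example of \cite{AM}, with $0<p_y<p_z<1/2$, this is the whole boundary curve except its two endpoints.

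\noindent$\bullet$ If, for each capacity--achieving input of $W_1$, some $U$ has $I(U;Z)>I(U;Y)$, then $\bar R>C_y$, and the condition $R_y+R_z<\bar R$ excludes no point of $\calR$. An example is a pair of parallel binary symmetric broadcast channels, with crossover probabilities in $(0,1/2)$, in which each user has the strictly better channel in one component. Neither receiver of this ABC is less noisy than the other. When $\bar R=C_y$, the excluded points of $\calR$ are those with $R_y+R_z=C_y$.

\noindent$\bullet$ In the range of Theorem 1, neither expurgation nor any other code construction improves on (\ref{Es})--(\ref{Ew}), once $P$ is optimized. The term $[I_Q(X;Z|U)-R_y]_+$ in (\ref{Ew}), which can help for a fixed $P$, does not appear in (c). Hence the exponents of \cite{KS} generate the same region in this range. Since the universal decoders of \cite{AM} attain (\ref{Es})--(\ref{Ew}), the channel has to be known only for the choice of the code.

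\noindent$\bullet$ The constant $\kappa$ depends on $r$ and on the channel. It comes from compactness arguments and is not computed here. We make no claim for channels with zero transition probabilities, for vanishing rates, or for large exponents.

\subsection{A Sphere--Packing Bound}

The converse part of Theorem 1 rests on the following bound, which needs no restriction on the sum rate. It is proved in Section 6.

\medskip\noindent
\textbf{Theorem 3.} For every positive ABC there is a constant $c$ such that, for all $r>0$ and $\rb\in(0,w/4]$, there exists $\kappa>0$ with the following property. Let $R_y,R_z\ge r$ and $(E_1,E_2)\in\calE(R_y,R_z)$ with $E_1,E_2\le\kappa$. Then there are $P=P_{UX}$, $\Delta\ge0$ and $\rho_1,\rho_2,\rho_3\in(0,\rb]$ such that
\begin{align}
E_1&\le F_1(\rho_1,P)-\rho_1\big[R_y-(1+c\rb)\Delta\big],&E_1&\le c\rho_1^2,\label{sp1}\\
E_2&\le F_2(\rho_2,P)-\rho_2\big[R_z+(1-c\rb)\Delta\big],&E_2&\le c\rho_2^2,\label{sp2}\\
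E_1&\le F_3(\rho_3,P)-\rho_3(R_y+R_z),&E_1&\le c\rho_3^2.\label{sp3}
\end{align}

\medskip
The inequalities on the left are those of (c), after an amount of rate close to $\Delta$ has been moved from the private message to the common one.

\section{Tilted Channels}

\subsection{Definitions and Basic Properties}

Fix $\rb\in(0,w/4]$, and let $(W,\calO)$ stand for either $(W_1,\calY)$ or $(W_2,\calZ)$. Let $\calQ$ be the set of distributions on $\calO$ whose entries are all at least $w/2$. Divergence is a Lipschitz function on $\calQ\times\calQ$. For $\theta=(\rho,T)\in\Theta=[0,\rb]\times\calQ$ and $q\in\calQ$, the tilted channels of the two users are
\begin{equation}\label{tilt}
V_\theta(y|x,q)\propto W_1(y|x)\Big[\frac{q(y)}{W_1(y|x)}\Big]^{\frac{\rho}{1+\rho}},\qquad
V_\theta(z|x,q)\propto W_2(z|x)\Big[\frac{T(z)}{q(z)}\Big]^{\rho}.
\end{equation}
The first does not depend on $T$, which is kept so that both users can be treated together. From now on, $c$ is a constant that depends only on $W_1,W_2$ and is large enough for Lemmas 1 and 3. The first lemma is proved in the Appendix.

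\medskip\noindent
\textbf{Lemma 1.}
\begin{enumerate}
\item[(a)] The distribution $V=V_\theta(\cdot|x,q)$ lies in $\calQ$ and is Lipschitz in $(\theta,q)$. Also, $\|V-W_x\|\le\rho\log(2/w)$ and $D(V\|W_x)\le c\rho^2$.
\item[(b)] For each distribution $\pi$ on $\calX$, the equation $q=\sum_x\pi(x)V_\theta(\cdot|x,q)$ has a unique solution $q_\theta(\pi)\in\calQ$, which is continuous in $(\theta,\pi)$.
\item[(c)] For $p,q\in\calQ$, let $\psi(a)=\log\sum_o p(o)^aq(o)^{1-a}$. Then $\psi(1\pm\rho)\le(\pm\rho+c\rho^2)D(p\|q)$.
\item[(d)] For each $r>0$ there is $A=A(r,\rb)>0$ such that, whenever $\rho=\rb$, the number $r/2+A\,D(V\|W_x)$ is an upper bound on $D(V\|q)$ for the strong user, and on $D(q\|T)$ for the weak user.
\end{enumerate}

\subsection{The Cost of Tilting with the Wrong Output Distribution}

The next lemma bounds $F_1$ and $F_2$ from below by the performance of a tilted channel whose argument $q$ need not be its actual output distribution.

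\medskip\noindent
\textbf{Lemma 2.} Let $(U,X)\sim P$, $\theta=(\rho,T)\in\Theta$, and $q_u\in\calQ$ for $u\in\calU$. Put $V=V_\theta(\cdot|X,q_U)$, $p_U=\Ex[V|U]$ and $\bar p=\Ex V$. For the strong and the weak user, respectively,
\begin{align}
F_1(\rho,P)&\ge\Ex D(V\|W_X)+\rho\Big\{\Ex D(V\|q_U)-(1+c\rho)\Ex D(p_U\|q_U)\Big\},\label{L2a}\\
F_2(\rho,P)&\ge\Ex D(V\|W_X)+\rho\Big\{\Ex\sum_zp_U(z)\log\frac{q_U(z)}{T(z)}\nonumber\\
&\hspace{3.3cm}+(1-c\rho)\Ex D(p_U\|q_U)-\max_z\log\frac{\bar p(z)}{T(z)}\Big\}.\label{L2b}
\end{align}
\textbf{Proof.} Take any auxiliary channel, let $Q$ be its row at $(U,X)$, and put $g_U=\Ex[Q|U]$ and $\bar g=\Ex Q$. By convexity,
\begin{equation}\label{dp}
\Ex D(Q\|V)\ge\Ex D(g_U\|p_U)\ge D(\bar g\|\bar p).
\end{equation}
The log--sum inequality gives, for every real $a$ and every distribution $g$,
\begin{equation}\label{ls}
aD(g\|p)+(1-a)D(g\|q)\ge-\psi(a).
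\end{equation}

For the strong user, (\ref{tilt}) implies
\[
D(Q\|W_X)+\rho D(Q\|q_U)=D(V\|W_X)+\rho D(V\|q_U)+(1+\rho)D(Q\|V).
\]
Also, $I_Q(X;Y|U)=\Ex D(Q\|q_U)-\Ex D(g_U\|q_U)$. By (\ref{dp}), the objective in $F_1$ is therefore at least
\[
\Ex\big[D(V\|W_X)+\rho D(V\|q_U)\big]+\Ex\big[(1+\rho)D(g_U\|p_U)-\rho D(g_U\|q_U)\big].
\]
Now (\ref{ls}) with $a=1+\rho$ and Lemma 1(c) give (\ref{L2a}).

For the weak user, (\ref{tilt}) implies
\[
D(Q\|W_X)+\rho\sum_zQ(z)\log\frac{q_U(z)}{T(z)}=D(V\|W_X)+\rho\sum_zV(z)\log\frac{q_U(z)}{T(z)}+D(Q\|V).
\]
In addition,
\begin{align*}
I_Q(U;Z)&=\Ex\sum_zQ(z)\log\frac{q_U(z)}{T(z)}+\Ex D(g_U\|q_U)-D(\bar g\|T),\\
D(\bar g\|T)&\le D(\bar g\|\bar p)+\max_z\log\frac{\bar p(z)}{T(z)} .
\end{align*}
Using both inequalities in (\ref{dp}), the objective in $F_2$ is at least
\begin{align*}
&\Ex D(V\|W_X)+\rho\,\Ex\sum_zp_U(z)\log\frac{q_U(z)}{T(z)}-\rho\max_z\log\frac{\bar p(z)}{T(z)}\\
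&\qquad+\Ex\big[(1-\rho)D(g_U\|p_U)+\rho D(g_U\|q_U)\big].
\end{align*}
Then (\ref{ls}) with $a=1-\rho$ and Lemma 1(c) give (\ref{L2b}). $\Box$

\medskip
{\it Time sharing} between two distributions $P_{UX}$ means choosing one of them at random and including the choice in $U$.

\medskip\noindent
\textbf{Lemma 3.} Let $\rho,\rho_1,\rho_2\in[0,\rb]$.
\begin{enumerate}
\item[(a)] With $I_1=I(X;Y|U)$, $I_2=I(U;Z)$ and $I_3=I(X;Y)$, we have $\rho I_i-c\rho^2\le F_i(\rho,P)\le\rho I_i$. The upper bound holds for all $\rho\in[0,1]$.
\item[(b)] Each $F_i(\rho,\cdot)$ is concave under time sharing.
\item[(c)] Any $P$ can be replaced by one with $|\calU|\le|\calX|+|\calZ|+1$, without changing $P_X$, $F_1(\rho_1,P)$ or $F_2(\rho_2,P)$.
\end{enumerate}
\textbf{Proof.} In Lemma 2, take $q_u=q_\theta(P_{X|U=u})$, so that $p_u=q_u$. For the weak user, choose $T$ by Brouwer's theorem so that
\begin{equation}\label{Tfix}
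T=\sum_uP_U(u)\,q_{(\rho,T)}(P_{X|U=u}).
\end{equation}
The right--hand sides of (\ref{L2a}) and (\ref{L2b}) are then the objectives at $V$. Hence $V$ is a minimizer, and
\begin{equation}\label{Fform}
F_1=\Ex\big[D(V\|W_X)+\rho D(V\|q_U)\big],\qquad F_2=\Ex\big[D(V\|W_X)+\rho D(q_U\|T)\big].
\end{equation}
By Lemma 1(a) and the Lipschitz property of divergence, the mutual informations under $V$ and under $W$ differ by at most a constant times $\rho$. This gives the lower bound in (a). The upper bound follows from the choice $Q=W$.

For (b), $F_1$ is affine under time sharing. Next, $I_Q(U;Z)$ is at least its conditional version given the time--sharing choice. Finally, $I_Q(X;Y)$ is concave in $P_X$ for fixed $Q_{Y|X}$.

For (c), keep $P_{X|U}$ and $T$ fixed and vary the weights $P_U(u)\ge0$. Preserving $P_X$ imposes $|\calX|$ linear equations, which also fix the total mass. Preserving (\ref{Tfix}) imposes $|\calZ|-1$ more, and preserving the two expectations in (\ref{Fform}) imposes two more. By Carath\'eodory's theorem, there is a solution with at most $|\calX|+|\calZ|+1$ nonzero weights. Since (\ref{Tfix}) still holds, so does (\ref{Fform}). $\Box$

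\section{An Adaptive Test Channel}

This section deals with one user at a time. Let $J$ be a random variable with finitely many values, and let $M$ and $\bX=(X_1,\ldots,X_n)$ be functions of $J$. In the application, $J$ is the pair of messages, $M$ is the common message, and $\bX$ is the codeword. Let $B_1,\ldots,B_n$ be i.i.d., uniform on $\{1,\ldots,K\}$, and independent of $J$. Order the coordinates by increasing $B_t$, breaking ties by a fixed order of $\{1,\ldots,n\}$, and call this order $\prec$. We write $O_{\prec t}$ for the outputs at the coordinates that precede $t$. For a conditional distribution of the output vector $\bO$ given $(J,\bB)$, define
\[
V_t=P_{O_t|J,\bB,O_{\prec t}},\qquad q_t=P_{O_t|M,\bB,O_{\prec t}},\qquad
\hat D=\frac1n\sum_{t=1}^nD(V_t\|W_{X_t}).
\]

\noindent
\textbf{Lemma 4.} Let $d>0$ and $\delta>0$, and let $K$ be sufficiently large. For all large $n$ and every $(J,M,\bX)$, there are parameters $\theta_j=(\rho_j,T_j)\in\Theta$, one for each value $j$ of $J$, and a conditional distribution of $\bO$ with all $V_t\in\calQ$, such that:
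\begin{enumerate}
\item[(i)] $\Ex[\hat D|J]\le d$, with equality when $\rho_J<\rb$, and $T_J=\Ex[\frac1n\sum_tV_t|J]$;
\item[(ii)] $\Ex[\hat D-d]_+=o(1)$;
\item[(iii)] $\frac1n\sum_t\Ex\|V_t-V_{\theta_J}(\cdot|X_t,q_t)\|\le\delta$.
\end{enumerate}
The thresholds on $K$ and $n$, and the $o(1)$ bound, do not depend on $(J,M,\bX)$.

\medskip
The next three subsections prove (i), (ii) and (iii). All $o(1)$ terms in them refer to $n\to\infty$ with $K$ fixed, and are uniform in $(J,M,\bX)$ and $\{\theta_j\}$.

\subsection{Construction and Tuning}

Let $\zeta_1,\ldots,\zeta_n$ be i.i.d., uniform on $[0,1]$, and independent of $(J,\bB)$. The {\it noise} $\xi$ is the i.i.d.\ sequence $\xi_t=(B_t,\zeta_t)$. Let $\sigma_1,\sigma_2,\ldots$ be i.i.d., uniform on $\{1,\ldots,n\}$, and independent of everything else. The first $s$ {\it pins} are
\[
\Pi_s=\big((\sigma_1,X_{\sigma_1}),\ldots,(\sigma_s,X_{\sigma_s})\big).
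\]
Put $N_k=2^k\lceil4^{-K}n\rceil$ for $k\ge1$.

Fix any parameters $\{\theta_j\}$. The outputs are generated in $K$ stages, and stage $k$ treats the coordinates with $B_t=k$. The state $\Omega_k$ before stage $k$, $1\le k\le K+1$, is the vector whose $t$--th entry is $(B_t,O_t)$ if $B_t<k$, and a blank otherwise. Once the distribution of $(J,\Omega_k)$ is defined, set, for every $t$,
\begin{equation}\label{pibar}
\bar\pi_t^k=\frac1{N_k}\sum_{s=N_k}^{2N_k-1}\Ex\big[P_{X_t|M,\Omega_k,\Pi_s}\,\big|\,J,\Omega_k\big],\qquad
V_t^k=V_{\theta_J}\big(\cdot\,|X_t,q_{\theta_J}(\bar\pi_t^k)\big).
\end{equation}
These are functions of $(J,\Omega_k)$. For each $t$ with $B_t=k$, obtain $O_t$ by applying the inverse distribution function of $V_t^k$ to $\zeta_t$, for a fixed ordering of $\calO$. Thus $\bO$ is a function of $(J,\xi)$, and $V_t=V_t^{B_t}\in\calQ$. The pins enter only through the average in (\ref{pibar}).

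Since all the $V_t^k$ are positive, the support of $(J,\Omega_k,\Pi_s)$ does not depend on $\{\theta_j\}$. By induction on $k$, all the distributions above are continuous in $\{\theta_j\}$. Put $d_j=\Ex[\hat D|J=j]$, and consider the map
\[
\rho_j\mapsto\min\{\rb,[\rho_j+d-d_j]_+\},\qquad T_j\mapsto\Ex\Big[\frac1n\sum_tV_t\,\Big|\,J=j\Big],
\]
applied to all $j$ at once. It is a continuous map of a compact convex set into itself, so it has a fixed point, which we use from now on. If $d_j>d$, then $\rho_j=0$, which forces $d_j=0$, a contradiction. If $d_j<d$, then $\rho_j=\rb$. This proves (i).

The averaging in (\ref{pibar}) makes the posteriors insensitive to side information of small entropy. Let $\Gamma$ be a finite random variable such that the $\sigma_i$ are independent of $(J,\Omega_k,\Gamma)$. Then
\[
\frac1n\sum_tI(X_t;\Gamma|M,\Omega_k,\Pi_s)=I(\Pi_{s+1};\Gamma|M,\Omega_k,\Pi_s),
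\]
and the sum of the right--hand side over $s$ is at most $H(\Gamma)$. The inequalities of Pinsker and Jensen give
\begin{equation}\label{pin}
\frac1{nN_k}\sum_t\sum_{s=N_k}^{2N_k-1}\Ex\big\|P_{X_t|M,\Omega_k,\Gamma,\Pi_s}-P_{X_t|M,\Omega_k,\Pi_s}\big\|\le\sqrt{\frac{2H(\Gamma)}{N_k}} .
\end{equation}

\subsection{Concentration of the Divergence}

We use Marton's inequality \cite{Marton}, \cite[Theorem 8.2]{BLM}: if $\mu$ is a product probability measure on $n$ coordinates and $\nu\ll\mu$ is a probability measure, then $\mu$ and $\nu$ can be coupled with expected Hamming distance at most $\sqrt{nD(\nu\|\mu)/2}$.

Let $\beta$ be the indicator of $\{\hat D>d\}$. For each value of $(J,\beta)$, couple the conditional distribution of $\xi$ with its unconditional distribution. The divergence between the two is $-\log\Pr\{\beta|J\}$, whose mean is at most $\log2$. We obtain a noise vector $\tilde\xi$ that has the same distribution as $\xi$, is independent of $(J,\beta)$, and differs from $\xi$ in at most $\sqrt n$ coordinates on average. A tilde will mark the quantities computed from $(J,\tilde\xi)$. By (i), $\Ex[\beta\tilde D]\le d\,\Ex\beta$, where $\tilde D$ is the counterpart of $\hat D$. Therefore
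\begin{equation}\label{tail}
\Ex[\hat D-d]_+=\Ex[\beta(\hat D-d)]\le\Ex|\hat D-\tilde D|.
\end{equation}

Let $a_k$ be the expected fraction of entries in which $\Omega_k$ and $\tilde\Omega_k$ differ, and let $b_k=\frac1n\sum_t\Ex\|V_t^k-\tilde V_t^k\|$. We show by induction that $a_k$ and $b_k$ are $o(1)$. Clearly $a_1=0$.

Suppose that $a_k=o(1)$. Identify the alphabet of the entries of $\Omega_k$ with a cyclic group, and let $\Gamma=\tilde\Omega_k-\Omega_k$. With $h$ the binary entropy function,
\[
H(\Gamma)\le n\big[h(a_k)+a_k\log(K|\calO|)\big]=o(n).
\]
The pairs $(\Omega_k,\Gamma)$ and $(\tilde\Omega_k,\Gamma)$ determine each other, and $(J,\tilde\Omega_k)$ has the same distribution as $(J,\Omega_k)$. Apply (\ref{pin}) once to $\Omega_k$ and once to $\tilde\Omega_k$, and then average over the pins. This yields
\[
\frac1n\sum_t\Ex\|\bar\pi_t^k-\tilde{\bar\pi}_t^k\|\le2\sqrt{2H(\Gamma)/N_k}=o(1).
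\]
The map $(\theta,\pi)\mapsto V_\theta(\cdot|x,q_\theta(\pi))$ is uniformly continuous, so $b_k=o(1)$.

Next, fix $\epsilon>0$. The $t$--th entries of $\Omega_{k+1}$ and $\tilde\Omega_{k+1}$ can differ only in one of four cases: the $t$--th entries of $\Omega_k$ and $\tilde\Omega_k$ differ; $\xi_t\ne\tilde\xi_t$; $\|V_t^k-\tilde V_t^k\|>\epsilon$; or $B_t=k$ and $\zeta_t$ is within $\epsilon$ of a value of the distribution function of $V_t^k$. Given $B_t=k$, the variable $\zeta_t$ is uniform and independent of $(J,\Omega_k)$. Hence
\[
a_{k+1}\le a_k+n^{-1/2}+b_k/\epsilon+2\epsilon|\calO| .
\]
As $\epsilon$ is arbitrary, $a_{k+1}=o(1)$, which completes the induction.

Finally, $\Ex|\hat D-\tilde D|$ is at most a constant times $n^{-1/2}+\sum_{k=1}^Kb_k$. Together with (\ref{tail}), this proves (ii).

\subsection{Self--Consistency}

For random vectors, write $f_t\approx g_t$ if $\frac1n\sum_t\Ex\|f_t-g_t\|\le\epsilon_K+o(1)$, where $\epsilon_K\to0$ as $K\to\infty$, uniformly in $(J,M,\bX)$. Partition $\Theta$ into finitely many cells of diameter at most $1/K$, independently of $n$. Let $L$ be the cell of $\theta_J$, and let $\hat\theta$ be a fixed element of that cell. Define
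\[
A_t=(M,L,\bB,O_{\prec t},\Pi_{N_{B_t}}),\qquad\pi_t=P_{X_t|A_t}.
\]
We first prove that
\begin{equation}\label{euler}
\bar\pi_t^{B_t}\approx\pi_t .
\end{equation}

Fix $t$. Let $\Omega_k^-$ be $\Omega_k$ with its $t$--th entry replaced by a blank, and put $\Omega_{K+2}^-=\Omega_{K+1}^-$. An output of stage $k$ depends only on $(J,\Omega_k)$ and on its own noise. This has two consequences.
\begin{enumerate}
\item[(P1)] The distribution of $(J,\Omega_{k+1}^-)$ given $B_t=b$ is the same for all $b\ge k$.
\item[(P2)] $\bB$ and $J$ are independent given $\Omega_k$. They are also independent given $\Omega_{k+1}^-$ and the event $B_t=k$.
\end{enumerate}
The numbers
\[
h_k=H(X_t|M,L,\Omega_k^-,\Pi_{N_k},B_t=K),\qquad1\le k\le K+2,
\]
are nonincreasing in $k$, so $\sum_{k=1}^K(h_k-h_{k+2})\le2\log|\calX|$.

Condition on $B_t=k$. Let $\Pi'$ be a second sequence of pins with independent positions, let $N_k\le s<2N_k$, and put
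\[
A'=(M,L,\Omega_k,\Pi'_s),\qquad A''=(M,L,\bB,\Omega_{k+1}^-,\Pi_{N_k},\Pi'_s).
\]
Both $A_t$ and $A'$ are functions of $A''$. Each of them determines $(M,L,\Omega_k)$ and at least $N_k$ pins, so by (P1) the entropy of $X_t$ given either one is at most $h_k$. On the other hand, $A''$ contains fewer than $N_{k+2}$ pins. By (P2) and (P1), the entropy of $X_t$ given $A''$ is at least $h_{k+2}$. Two applications of Pinsker's inequality give
\[
\Ex\big[\|P_{X_t|A'}-\pi_t\|\,\big|\,B_t=k\big]\le2\sqrt{2(h_k-h_{k+2})},
\]
where we also used that, by (P2), conditioning on $B_t=k$ does not change $P_{X_t|A'}$. The average of the right--hand side over $k$ is at most $4\sqrt{(\log|\calX|)/K}$.

Now average over $t$ and $s$ as well. By (\ref{pin}) with $\Gamma=L$, deleting $L$ from $A'$ costs $o(1)$. Averaging the resulting posterior over $s$ and over the positions in $\Pi'$ turns it into $\bar\pi_t^k$, while $\pi_t$ depends on neither. Convexity of the norm now gives (\ref{euler}).

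Let $\hat q_t=q_{\hat\theta}(\pi_t)$, which is a function of $A_t$. By (\ref{euler}) and uniform continuity,
\begin{equation}\label{Vhat}
V_t\approx V_{\hat\theta}(\cdot|X_t,\hat q_t).
\end{equation}
Take conditional expectations given $A_t$. The left--hand side becomes $P_{O_t|A_t}$, and by Lemma 1(b) the right--hand side becomes $\hat q_t$. So $P_{O_t|A_t}\approx\hat q_t$. The positions of the pins are independent of $(J,\bB,\bO)$, so the chain rule gives
\[
\sum_t\Ex D(P_{O_t|A_t}\|q_t)\le I(\bO;L,\Pi_{N_K}|M,\bB)\le H(L)+N_K\log|\calX| .
\]
Since $N_K/n\to2^{-K}$, we get $P_{O_t|A_t}\approx q_t$, and hence $\hat q_t\approx q_t$. Substituting in (\ref{Vhat}) and replacing $\hat\theta$ by $\theta_J$ gives $V_t\approx V_{\theta_J}(\cdot|X_t,q_t)$. This proves (iii) and completes the proof of Lemma 4. $\Box$

\section{Derivation of the Sphere--Packing Bound}

We prove Theorem 3 with $\kappa=r/(4A)$, where $A$ is the constant of Lemma 1(d). Take a sequence of codes that achieves $(E_1,E_2)$. Fix a small $\delta$ with $0<\delta<\min\{E_1,E_2\}$, and let $n$ be large. The constants in the $O(\delta)$ terms depend only on the channel, $r$ and $\rb$, and these terms absorb all $o(1)$ terms.

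\subsection{Two Test Channels in Opposite Directions}

Let $P_X$ be a type shared by the codewords of at least a fraction $(n+1)^{-|\calX|}$ of the message pairs. Let $J$ be uniform on these pairs, with common message $M$ and codeword $\bX$.

Apply Lemma 4 to the strong user with $d=E_1-\delta$. This produces $\bY$, with the quantities $V_t$, $\hat D$ and $\theta_j$. Apply it to the weak user with $d=E_2-\delta$ and the same $K$, but with the stage numbers $K+1-B_t$ and the opposite rule for ties. This produces $\bZ$ in the order opposite to $\prec$, with the quantities $V_t'$, $\hat D'$ and $\theta_j'$. Let $\bY$ and $\bZ$ be independent given $(J,\bB)$.

The original decoders still work on these channels. Indeed, let
\[
\Phi=\sum_t\log\frac{V_t(Y_t)}{W_1(Y_t|X_t)}
\]
be the log--likelihood ratio between the test channel and the true one. Given $(J,\bB)$, the difference $\Phi-n\hat D$ is a sum of bounded martingale differences in the order $\prec$, so its second moment is $O(n)$. By Lemma 4(ii), the error probability of the strong user on the test channel is at most
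\begin{equation}\label{com}
\Pr\{\Phi>n(E_1-\delta/2)\}+e^{n(E_1-\delta/2)}(n+1)^{|\calX|}P_{\rm e,s}=o(1).
\end{equation}
The same argument applies to the weak user.

Next we pass to a subcode on which the parameters are almost constant. Partition the two parameter sets into cells of diameter at most $\delta$. Let the label $L$ now record the cells of $\theta_J$ and $\theta_J'$, whether $\rho_J=\rb$, and whether $\rho_J'=\rb$. The number of labels does not depend on $n$. For each label, pick one message pair that carries it, and use its two parameters as representatives.

In Lemma 4(iii), we may replace $\theta_J$ by its representative at a cost of $O(\delta)$. We may also add $L$ to the conditioning in $q_t$ at a cost of $o(1)$, because $\sum_tI(Y_t;L|M,\bB,Y_{\prec t})\le H(L)$. The same holds for the weak user. By Markov's inequality, the labels given which the sum of the two errors is $O(\delta)$ have total probability at least $1/2$. One of them, $\ell$, has probability bounded away from zero as $n\to\infty$.

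From here on, everything is conditioned on $L=\ell$. Let $\vartheta$ and $\vartheta'$ be the representatives of $\ell$. Denote their first components by $\rho_1$ and $\rho_2$, and the second component of $\vartheta'$ by $T$. Since $L$ is a function of $J$, the test channels are unchanged and $\bB$ remains independent of $J$. Both error probabilities are still $o(1)$, and $H(J)\ge\log(M_yM_z)-o(n)$. In particular,
\begin{equation}\label{ent}
H(J|M)\ge nR_y-o(n),\qquad H(M)\ge nR_z-o(n).
\end{equation}

\subsection{Identification of the Auxiliary Variable}

Let $\tau$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Define
\[
S=(\tau,M,\bB,Y_{\prec\tau}),\qquad S'=(\tau,M,\bB,Z_{\succ\tau}),\qquad U=(S,S'),
\]
and $(X,Y,Z)=(X_\tau,Y_\tau,Z_\tau)$. Let $P$ be the distribution of $(U,X)$. Its $X$--marginal is $P_X$. The Csisz\'ar sum identity \cite[Lemma 7]{CK78}, applied for each value of $(M,\bB)$, states that
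\[
\sum_tI(Y_t;Z_{\succ t}|M,\bB,Y_{\prec t})=\sum_tI(Z_t;Y_{\prec t}|M,\bB,Z_{\succ t}).
\]
We may therefore define
\begin{equation}\label{Delta}
\Delta=\Ex D(P_{Y|U}\|P_{Y|S})=\Ex D(P_{Z|U}\|P_{Z|S'})\in[0,\log|\calY|].
\end{equation}
Fano's inequality, (\ref{ent}) and the chain rule give
\begin{align}
R_y-o(1)&\le\tfrac1nI(J;\bY|M,\bB)=\Ex D(V_\tau\|P_{Y|S}),\label{fano1}\\
R_z-o(1)&\le\tfrac1nI(M;\bZ|\bB)\le H(Z)-H(Z|S')=I(S';Z).\label{fano2}
\end{align}
Put $V=V_\vartheta(\cdot|X,P_{Y|S})$ and $V'=V_{\vartheta'}(\cdot|X,P_{Z|S'})$. By the choice of $\ell$,
\begin{equation}\label{close}
\Ex\|V_\tau-V\|+\Ex\|V_\tau'-V'\|=O(\delta).
\end{equation}
The conditional independence of $\bY$ and $\bZ$ implies $P_{Y|U}=\Ex[V_\tau|U]$ and $P_{Z|U}=\Ex[V_\tau'|U]$. Hence, in mean, $\Ex[V|U]$ is within $O(\delta)$ of $P_{Y|U}$, and $\Ex[V'|U]$ is within $O(\delta)$ of $P_{Z|U}$. By Lemma 4(i), $P_Z=\Ex T_J'$, so $\|T-P_Z\|=O(\delta)$. All these distributions lie in $\calQ$, where divergences and logarithms are Lipschitz.

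We claim that $\rho_1,\rho_2<\rb$. If $\rho_1=\rb$, then (\ref{fano1}), (\ref{close}) and Lemma 1(d) give
\[
r\le\Ex D(V\|P_{Y|S})+O(\delta)\le\frac r2+A\,\Ex\hat D+O(\delta)\le\frac{3r}4+O(\delta),
\]
which is false for small $\delta$. If $\rho_2=\rb$, the same contradiction follows from (\ref{fano2}) and $I(S';Z)\le\Ex D(P_{Z|S'}\|T)$. By the definition of the label and Lemma 4(i), we conclude that
\[
\Ex\hat D=E_1-\delta,\qquad\Ex\hat D'=E_2-\delta.
\]
With (\ref{close}) and Lemma 1(a), this gives
\begin{equation}\label{quad}
E_1\le c\rho_1^2+O(\delta),\qquad E_2\le c\rho_2^2+O(\delta).
\end{equation}

Now apply Lemma 2, with $q_U=P_{Y|S}$ for the strong user and $q_U=P_{Z|S'}$ for the weak user. In both cases, $\Ex D(p_U\|q_U)=\Delta+O(\delta)$ by (\ref{Delta}). In (\ref{L2b}), the first term in braces is $I(S';Z)+O(\delta)$, and the last is $O(\delta)$. Using (\ref{fano1}) and (\ref{fano2}), we obtain
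\begin{align}
F_1(\rho_1,P)&\ge E_1+\rho_1\big[R_y-(1+c\rb)\Delta\big]-O(\delta),\label{pre1}\\
F_2(\rho_2,P)&\ge E_2+\rho_2\big[R_z+(1-c\rb)\Delta\big]-O(\delta).\label{pre2}
\end{align}

\subsection{The Sum Rate and the Passage to the Limit}

For the sum rate, the single--user argument suffices. Let $V^\rho$ be the memoryless channel $V_\theta(y|x,q_\theta(P_X))$ of the strong user, where $\rho$ is the first component of $\theta$. Let $\rho_3$ be the largest $\rho\in[0,\rb]$ with $D(V^\rho\|W_1|P_X)\le E_1-\delta$. All the retained codewords have type $P_X$, so the argument of (\ref{com}) applies to $V^{\rho_3}$. Fano's inequality gives
\[
R_y+R_z\le I_{V^{\rho_3}}(X;Y)+o(1).
\]
As above, Lemma 1(d) excludes $\rho_3=\rb$. By continuity, $D(V^{\rho_3}\|W_1|P_X)=E_1-\delta$. Equation (\ref{Fform}) with a constant $U$, and Lemma 1(a), now yield
\begin{equation}\label{pre3}
F_3(\rho_3,P)\ge E_1+\rho_3(R_y+R_z)-O(\delta),\qquad E_1\le c\rho_3^2+\delta .
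\end{equation}

By Lemma 3(c), we may take $|\calU|\le|\calX|+|\calZ|+1$ in (\ref{pre1})--(\ref{pre3}). Then $(P,\Delta,\rho_1,\rho_2,\rho_3)$ ranges over a fixed compact set. Each $F_i$ is continuous there, being the minimum of a jointly continuous function over a compact set. Let $\delta\to0$, with $n$ large enough for each $\delta$, and take a convergent subsequence. Inequalities (\ref{quad})--(\ref{pre3}) become (\ref{sp1})--(\ref{sp3}). The limits of the $\rho_i$ are positive because $E_1,E_2>0$. This proves Theorem 3. $\Box$

\section{Tightness of the Bound}

\subsection{Proof of Theorem 1}

The implication (b)$\Rightarrow$(a) was noted in Section 2. For (c)$\Rightarrow$(b), use $[a]_+\ge\rho a$ for $\rho\in[0,1]$. In (\ref{Ew}), this gives $E_{\rm w}\ge F_2(\rho_2,P)-\rho_2R_z$. In (\ref{Es}), note in addition that
\[
I_Q(U;Y)+[I_Q(X;Y|U)-R_y]_+\ge I_Q(X;Y)-R_y
\]
and $D(Q_{Y|UX}\|W_1|P)\ge D(Q_{Y|X}\|W_1|P_X)$. Hence
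\[
E_{\rm s}\ge\min\{F_1(\rho_1,P)-\rho_1R_y,\ F_3(\rho_3,P)-\rho_3(R_y+R_z)\}.
\]

It remains to prove (a)$\Rightarrow$(c), that is, to remove $\Delta$ from Theorem 3. We may assume $|\calX|\ge2$, since otherwise (\ref{range}) cannot hold. The set $\{P_X:\varphi(P_X)\le\bar R-r/2\}$ is compact and contains no capacity--achieving input of $W_1$. So there is $\gamma_0>0$ such that $I(X;Y)\le C_y-\gamma_0$ on this set. Put
\[
\alpha=\min\{1,r/\log|\calX|\},\qquad\gamma=\min\{\gamma_0,\alpha r/2\}.
\]
Choose $\rb\in(0,w/4]$ so small that
\begin{equation}\label{rhochoice}
2c\rb\le\min\{1,\gamma\},\qquad(1-c\rb)(\gamma-4c\rb)\ge2c\rb(\bar R+1).
\end{equation}
Let $\kappa$ be given by Theorem 3. Assume (a), and take $P,\Delta,\rho_1,\rho_2,\rho_3$ from that theorem. For any distribution $P'$ of $(U,X)$, define
\begin{align*}
G_1(P')&=[F_1(\rho_1,P')-E_1]/\rho_1-R_y,\\
G_2(P')&=[F_2(\rho_2,P')-E_2]/\rho_2-R_z,\\
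G_3(P')&=[F_3(\rho_3,P')-E_1]/\rho_3-R_y-R_z .
\end{align*}
We need one distribution at which all three are nonnegative. Theorem 3 gives
\begin{equation}\label{GP}
G_1(P)\ge-(1+c\rb)\Delta,\qquad G_2(P)\ge(1-c\rb)\Delta,\qquad G_3(P)\ge0 .
\end{equation}
By Lemma 3(a) and the quadratic bounds in (\ref{sp1})--(\ref{sp3}), the first term of $G_i(P')$ is at least $I_i-2c\rb$, with $I_i$ evaluated at $P'$.

We next find a distribution $P^*$ whose mutual informations $I^*$ satisfy
\begin{equation}\label{star}
I^*(U;Z)\le R_z,\qquad I^*(X;Y|U)+I^*(U;Z)\ge R_y+R_z+\gamma,\qquad G_3(P^*)\ge0 .
\end{equation}
If $R_y+R_z\le C_y-\gamma_0$, take a constant $U$ and a capacity--achieving input. The first two conditions are clear, and $G_3(P^*)\ge\gamma_0-2c\rb\ge0$.

Otherwise, $G_3(P)\ge0$ and Lemma 3(a) give $I(X;Y)\ge R_y+R_z>C_y-\gamma_0$ under $P$. Therefore $\varphi(P_X)>\bar R-r/2$. By (\ref{range}), some distribution with the marginal $P_X$ has
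\[
I(X;Y|U)+I(U;Z)\ge R_y+R_z+r/2 .
\]
Let $P^*$ time--share between this distribution, with weight $\alpha$, and the input $P_X$ with a constant $U$. The time--sharing choice is independent of $X$, so both mutual informations are averaged. Thus $I^*(U;Z)\le\alpha\log|\calX|\le R_z$, and the sum in (\ref{star}) is at least $R_y+R_z+\alpha r/2$. Finally, $G_3(P^*)=G_3(P)\ge0$, because $P^*_X=P_X$. So (\ref{star}) holds in both cases.

Put $a=R_z-I^*(U;Z)+2c\rb$, so that $0<a\le\bar R+1$. By (\ref{star}),
\begin{equation}\label{Gstar}
G_1(P^*)\ge a+\gamma-4c\rb,\qquad G_2(P^*)\ge-a,\qquad G_3(P^*)\ge0 .
\end{equation}
Choose $\lambda\in[0,1)$ with $\lambda a=(1-\lambda)(1-c\rb)\Delta$. Let $P'$ time--share between $P^*$, with weight $\lambda$, and $P$. By Lemma 3(b), (\ref{GP}) and (\ref{Gstar}), we have $G_2(P')\ge0$, $G_3(P')\ge0$, and
\[
G_1(P')\ge\lambda\Big[a+\gamma-4c\rb-\frac{1+c\rb}{1-c\rb}\,a\Big]
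=\lambda\Big[\gamma-4c\rb-\frac{2c\rb\,a}{1-c\rb}\Big]\ge0,
\]
where the last step is (\ref{rhochoice}). Applying Lemma 3(c) to $P'$ gives (c). $\Box$

\subsection{Proof of Theorem 2}

Choose $r>0$ such that (\ref{range}) holds in a neighborhood of the regular point, and take $\kappa\le r$ as in Theorem 1. Since $\calR$ is closed, (\ref{regular}) allows us to shrink the neighborhood so that, throughout it,
\begin{equation}\label{outside}
(R_y+\kappa,R_z)\notin\calR,\qquad(R_y-\kappa,R_z+\kappa)\notin\calR .
\end{equation}
Let $(E_1,E_2)\in\calE(R_y,R_z)$, and put $E_i'=\min\{E_i,\kappa\}$. The pair $(E_1',E_2')$ is achievable, so it satisfies (c). By the upper bound in Lemma 3(a), and since $\rho_i\le1$, the corresponding $P$ has
\[
I(X;Y|U)\ge R_y+E_1',\qquad I(U;Z)\ge R_z+E_2',\qquad I(X;Y)\ge R_y+R_z+E_1' .
\]
If $E_1'=\kappa$, this contradicts the first part of (\ref{outside}). If $E_2'=\kappa$, it contradicts the second. Hence $E_1,E_2<\kappa$, and $(E_1,E_2)$ itself satisfies (c). The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) were proved with no bound on the exponents, so the theorem follows. $\Box$

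\section*{Appendix}
\subsection*{Proof of Lemma 1}

Let $\Lambda=\log(2/w)$, so that $|\log(p(o)/q(o))|\le\Lambda$ for $p,q\in\calQ$.

(a) Both channels in (\ref{tilt}) have the form $V(o)\propto W_x(o)e^{v(o)}$ with $|v(o)|\le\rho\Lambda$. Since $2\rho\Lambda\le(w/2)\log(2/w)\le1/e<\log2$, we have $V(o)\ge W_x(o)e^{-2\rho\Lambda}\ge w/2$. The derivative of $V$ with respect to $v$ in a direction $f$ is $V(o)[f(o)-\Ex_Vf]$. Its norm is at most the standard deviation of $f$ under $V$, and so at most $\max_o|f(o)|$. Thus $V$ is $1$--Lipschitz in $v$ for the maximum norm. This gives the Lipschitz property in $(\theta,q)$ and the bound $\|V-W_x\|\le\rho\Lambda$. Moreover,
\[
D(V\|W_x)\le D(V\|W_x)+D(W_x\|V)=\sum_o[V(o)-W_x(o)]v(o)\le\rho^2\Lambda^2 .
\]

(b) Replacing $q$ by $q'$ changes each $v(o)$ by at most $(2\rho/w)\|q-q'\|\le\|q-q'\|/2$. So $q\mapsto\sum_x\pi(x)V_\theta(\cdot|x,q)$ is a contraction of $\calQ$ with constant $1/2$, and it depends continuously on $(\theta,\pi)$. Its fixed point is therefore unique and continuous.

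(c) We may assume $p\ne q$. We have $\psi(0)=\psi(1)=0$ and
\[
D(p\|q)=\psi'(1)=\int_0^1a\,\psi''(a)\,da\ge\frac12\min_{[0,2]}\psi'' .
\]
The derivatives $\psi''$ and $\psi'''$ are the second and third central moments of a random variable with values in $[-\Lambda,\Lambda]$, so $|\psi'''|\le2\Lambda\psi''$. Hence
\[
\max_{[0,2]}\psi''\le e^{4\Lambda}\min_{[0,2]}\psi''\le2e^{4\Lambda}D(p\|q).
\]
Taylor's formula at $a=1$ gives the claim for $c\ge e^{4\Lambda}$.

(d) Let $\rho=\rb>0$. If $D(V\|W_x)=0$, then $v$ is constant. For the strong user, this means $q=W_x=V$, and for the weak user it means $q=T$. In both cases, the divergence to be bounded is zero. On the compact set of $(x,q,T)$ where that divergence is at least $r/2$, the function $D(V\|W_x)$ is therefore bounded below by some $m>0$. The divergence to be bounded never exceeds $\Lambda$, so we can take $A=\Lambda/m$, with the smaller $m$ of the two users. $\Box$

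\end{document}
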